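\documentclass{article}
\usepackage[margin=1.25in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{imptheorem}[theorem]{Imported Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Short proofs for randomized and quantum $k$-means\\ via leave-one-out and hybrid arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iteration of Lloyd's algorithm for $k$-means reads the whole dataset. Chen et al.\ (arXiv:2504.20982) showed that a uniform mini-batch approximates this iteration, with a batch size governed by the variance within the clusters. We give a short proof of their theorem, with the constants they state. We add one sample to the batch and leave out each sample in turn. This reduces the analysis of the random cluster counts to the inequality $m/(m-1)\le2$, so that neither a Chernoff bound nor an inverse binomial moment is needed. We also give a short proof of their quantum theorem, in which a rotation of a plane and a hybrid argument replace the perturbation analysis of means and covariances.
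\end{abstract}

\section{Introduction}

In $k$-means clustering, one summarizes points $\vec v_1,\ldots,\vec v_n\in\R^d$ by $k$ centers, aiming for a small average squared distance from a point to its closest center. Lloyd's algorithm \cite{Llo82} improves given centers $\vec c_1^0,\ldots,\vec c_k^0$ by grouping the points according to their closest center and returning the means $\vec c_1,\ldots,\vec c_k$ of the groups. Its mini-batch version does the same with only $b$ uniformly sampled points.

Chen et al.\ \cite{CRS25} proved that the mini-batch centers are close to $\vec c_1,\ldots,\vec c_k$ once $b$ exceeds a threshold with no explicit dependence on $n$ or $d$. The one obstacle to an immediate proof is that each mini-batch center is an average of a \emph{random number} of points. We show that symmetry removes this obstacle.

\subsection{Prior Work}

Mini-batch $k$-means was popularized by Sculley \cite{Scu10}. Guarantees for approximating a single iteration were given in the quantum and quantum-inspired settings in \cite{KLLP19,CDLT25}, in terms of norms of the data. The bounds of \cite{CRS25} depend on the within-cluster variance instead.

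The proof of the main theorem of \cite{CRS25}, which is the only earlier proof we know, writes the error of center $j$ as a product $\widehat\lambda_j\widehat{\vec y}_j$. The scalar $\widehat\lambda_j$ is the ratio of the expected to the observed number of samples in the cluster, and is controlled by a Chernoff bound. The vector $\widehat{\vec y}_j$ is analyzed as a randomized matrix--vector product.\footnote{As written, that proof loses constant factors. Its bounds $\widehat\lambda_j\le2$ and $n^{-1}\sum_j|C_j^0|\|\widehat{\vec y}_j\|^2\le\varepsilon^2/2$ give a squared error of $2\varepsilon^2$, and its Chernoff step gives $\delta/k$ per cluster where $\delta/(2k)$ is used. Our proof shows that the theorem holds as stated.}

The tools we use all have precedents. The variance of a sample mean is a standard tool for $k$-means \cite{IKI94}, and Carmel and Krauthgamer \cite{CK26} recently used estimates for sampled centroids to study uniform coresets. Conditioning on cluster membership is the usual way to analyze post-stratification \cite{Coc77}, and Schwartzman \cite{Sch23} applied it to mini-batch $k$-means on bounded data.

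The closest result is the analysis of partitioning estimates in regression \cite[Chapter~4]{GKKW02}. It combines this conditioning with the bound $\EE[\mathbf 1_{N>0}/N]\le2/((b+1)p)$ for $N\sim\mathrm{Bin}(b,p)$, which is obtained by summing against the binomial probabilities. That route also leads to our inequality \eqref{eq:key}, so we claim no novelty for the inequality itself. The closest argument is that of Mourtada and Rosasco \cite{MR22}, who replace matrix concentration by exchangeability in ridge regression. Earlier leave-one-out arguments include \cite{HLW94,FW02}. On the quantum side, the hybrid argument comes from \cite{BV97,BBBV97}, and correcting a state by a small rotation is folklore.

\subsection{Outline and Contributions}

\paragraph{1. Randomized Algorithm:}
Section~\ref{sec:mini} proves \cite[Theorem~2.1]{CRS25} from first principles. The theorem weights the error of each center by the relative size of its cluster. This weight is the probability that one more sample falls in the cluster, so the weighted error is, in expectation, a leave-one-out error. A cluster that receives $m$ samples is then tested $m$ times, each time with an average of $m-1$ points. The two effects cancel up to a factor of $2$, whatever the value of $m$.

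\paragraph{2. Quantum Algorithm:}
Section~\ref{sec:quantum} proves \cite[Theorem~3.5]{CRS25}, for the same algorithm and from the same two quantum primitives. The algorithm runs a mean estimator on an imperfectly prepared state. The original proof follows the imperfection through the sampling probabilities, the mean and the covariance. We show that the estimator can hardly distinguish the imperfect preparation from a perfect one, so none of these quantities has to be examined.

\paragraph{3. Comparison of Proofs:}
Table~\ref{tab} lists the steps that are replaced. What remains of the classical proof is Markov's inequality for a sample mean and the coupon collector bound. These are the arguments one would already use for the special cases of a single cluster and of clusters with zero variance, respectively.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Difficulty & Analysis & Treatment\\
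\midrule
Random cluster counts & \cite{CRS25} & ratio decomposition, Chernoff bound\\
 & \cite{GKKW02} & conditioning, inverse binomial moment\\
 & Here & conditioning, symmetry, $m/(m-1)\le2$\\
\midrule
Imperfect quantum state & \cite{CRS25} & perturbed probabilities, mean and covariance\\
 & Here & one rotation, hybrid argument\\
\bottomrule
\end{tabular}
\caption{How each analysis handles the main difficulty.}
\label{tab}
\end{table}

\subsection{Notation and conventions}

Let $[k]=\{1,\ldots,k\}$, $\varepsilon>0$ and $\delta\in(0,1)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The \emph{label} $\ell_i$ is the index of the initial center closest to $\vec v_i$, with a fixed rule for ties. The clusters $C_j^0=\{i\in[n]:\ell_i=j\}$ are assumed nonempty, so that Lloyd's update is defined. Cluster $j$ has weight, mean and variance
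\[
p_j=\frac{|C_j^0|}{n},\qquad
\vec c_j=\frac1{|C_j^0|}\sum_{i\in C_j^0}\vec v_i,\qquad
\sigma_j^2=\frac1{|C_j^0|}\sum_{i\in C_j^0}\|\vec v_i-\vec c_j\|^2.
\]
The two parameters of \cite{CRS25} are
\[
k_C=\frac1{\min_jp_j},\qquad
\phi=\frac1n\sum_{j\in[k]}\sum_{i\in C_j^0}\|\vec v_i-\vec c_j\|^2=\sum_{j\in[k]}p_j\sigma_j^2.
\]
Since $k_Cp_j\ge1$ for every $j$,
\begin{equation}\label{eq:var}
\sum_{j\in[k]}\sigma_j^2\le k_C\phi.
\end{equation}

\section{Mini-batch algorithm}\label{sec:mini}

The following is \cite[Algorithm~2]{CRS25}. Samples are always counted with multiplicity.

\begin{alg}[One mini-batch iteration]\label{alg:mini}~
\begin{enumerate}
\item Draw $s_1,\ldots,s_b$ independently and uniformly from $[n]$.
\item For each $j\in[k]$, return the average $\widehat{\vec c}_j$ of the points $\vec v_{s_t}$ with $s_t\in C_j^0$.
\end{enumerate}
\end{alg}

A cluster is \emph{missed} if it contains none of $s_1,\ldots,s_b$. The output for a missed cluster may be arbitrary.

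\subsection{Main results}

\begin{theorem}[{\cite[Theorem~2.1]{CRS25}}]\label{thm:main}
Run Algorithm~\ref{alg:mini} with
\[
b\ge k_C\max\Big\{\frac{4\phi}{\varepsilon^2\delta},\ 8\log\frac k\delta\Big\}.
\]
Then
\[
\Pr\Big(\frac1n\sum_{j\in[k]}|C_j^0|\,\|\vec c_j-\widehat{\vec c}_j\|^2\le\varepsilon^2\Big)\ge1-\delta.
\]
\end{theorem}

A larger batch makes every center accurate individually.

\begin{corollary}[{\cite[Corollary~2.2]{CRS25}}]\label{cor:max}
If $b\ge k_C\max\{4k_C\phi/(\varepsilon^2\delta),\,8\log(k/\delta)\}$, then $\max_j\|\vec c_j-\widehat{\vec c}_j\|\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z$ be the sum of $p_j\|\vec c_j-\widehat{\vec c}_j\|^2$ over the clusters that are not missed. Draw one more independent uniform index $s_0$. For $t=0,\ldots,b$, run the algorithm on the $b$ samples other than $s_t$, and let $Z_t$ be its squared error on the center of the cluster containing $s_t$. Set $Z_t=0$ if no other sample lies in that cluster. Since $s_0$ falls in cluster $j$ with probability $p_j$, we have $\EE Z_0=\EE Z$. By symmetry, $\EE Z_t=\EE Z$ for every $t$.

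Given the labels of $s_0,\ldots,s_b$, the samples are independent and each is uniform on its own cluster. Suppose cluster $j$ holds $m\ge2$ of them. Each of the $m$ corresponding $Z_t$ is the squared norm of an average of $m-1$ independent mean-zero vectors $\vec v_{s_u}-\vec c_j$, and so has conditional mean $\sigma_j^2/(m-1)$. The cluster therefore contributes $m\sigma_j^2/(m-1)\le2\sigma_j^2$ to the conditional mean of $\sum_tZ_t$. If $m\le1$, it contributes nothing. Hence, by \eqref{eq:var},
\begin{equation}\label{eq:key}
(b+1)\,\EE Z=\EE\sum_{t=0}^bZ_t\le2\sum_{j\in[k]}\sigma_j^2\le2k_C\phi.
\end{equation}

Markov's inequality gives $\Pr(Z>\varepsilon^2)\le2k_C\phi/(b\varepsilon^2)\le\delta/2$. If $k=1$, no cluster is missed. If $k\ge2$, some cluster is missed with probability at most
\[
k(1-1/k_C)^b\le ke^{-b/k_C}\le k(\delta/k)^8\le\delta/2.
\]
Outside these two events, the error in the theorem equals $Z$ and is at most $\varepsilon^2$.
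\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
Since $k_Cp_j\ge1$, we have $\max_j\|\vec c_j-\widehat{\vec c}_j\|^2\le k_C\sum_jp_j\|\vec c_j-\widehat{\vec c}_j\|^2$. Apply Theorem~\ref{thm:main} with $\varepsilon^2/k_C$ in place of $\varepsilon^2$.
\end{proof}

\begin{remark}
For every $b\ge1$, the proof bounds the failure probability in Theorem~\ref{thm:main} by
\[
\frac{2\sum_j\sigma_j^2}{(b+1)\varepsilon^2}+k(1-1/k_C)^b.
\]
In particular, the constant $8$ in both statements can be lowered to $2$.
\end{remark}

\section{Quantum algorithm}\label{sec:quantum}

The quantum algorithm of \cite{CRS25} treats one cluster at a time. It prepares an approximately uniform superposition over the cluster and passes it to a quantum mean estimator. This section is independent of Section~\ref{sec:mini}.

\subsection{Computational model}

We work in the model of \cite[Section~3.1]{CRS25}. A \emph{QRAM query} applies $\ket i\ket0\mapsto\ket i\ket{\vec v_i}$ or $\ket j\ket0\mapsto\ket j\ket{\vec c_j^0}$, or the inverse of one of these unitaries. Arithmetic and comparisons on registers are exact, and only queries are counted. A \emph{call} to a unitary means an application of it or of its inverse, possibly controlled. The notation $\tilde O$ hides factors polylogarithmic in $d$, $k$, $1/\delta$ and $2+k_C\phi/\varepsilon^2$.

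\subsection{Core primitives}

The algorithm is built from two published subroutines, both also imported in \cite{CRS25}.

\begin{imptheorem}[{Fixed-point amplitude amplification \cite[Theorem~27]{GSLW19}}]\label{thm:amp}
Let $Q$ be a unitary and $\Pi$ an orthogonal projector with $\Pi Q\ket0=a\ket\psi$, where $\ket\psi$ is a unit vector and $a>\alpha>0$. For $\Delta\in(0,1/2]$, there is a circuit $\widetilde U$ with
\[
\|\widetilde U\ket0-\ket\psi\|\le\Delta.
\]
It consists of $O(\alpha^{-1}\log(1/\Delta))$ calls to $Q$, single-qubit gates, and NOT gates controlled on $\Pi$ or on $\ket0\langle0|$. Its one ancilla qubit is suppressed in the notation.
\end{imptheorem}

\begin{imptheorem}[{Quantum mean estimation \cite[Theorem~3.5]{CHJ22}}]\label{thm:mean}
Let $\vec X:\Omega\to\R^d$ be a random variable on a finite probability space $(\Omega,P)$, with mean $\boldsymbol\mu$ and $\sigma^2=\EE\|\vec X-\boldsymbol\mu\|^2$. Let $U$ and $B$ be any unitaries with
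\[
U\ket0=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\ket\omega,\qquad
B\ket\omega\ket0=\ket\omega\ket{\vec X(\omega)}.
\]
For $\gamma\in(0,1)$ and $M>\max\{d,\log(d/\gamma)\}$, there is an algorithm that makes $\tilde O(M)$ black-box calls to $U$ and $B$ and, with probability at least $1-\gamma$, returns $\widehat{\boldsymbol\mu}$ with
\[
\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|\le\frac{\sigma\sqrt d\,\log(d/\gamma)}{M}.
\]
\end{imptheorem}

By deferring measurements, we regard this estimator as a unitary circuit followed by one measurement. Apart from the calls, its gates do not depend on $U$ or $B$.

\subsection{Algorithm and main result}

Let $\vec X_j(i)=\vec v_i-\vec c_j^0$ if $\ell_i=j$, and $\vec X_j(i)=\vec0$ otherwise. To compute $\ell_i$ or $\vec X_j(i)$ reversibly, load $\vec v_i$ and the $k$ centers, do the arithmetic, copy the answer and uncompute. Thus $O(k)$ queries suffice for a call to either of the unitaries
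\[
Q:\ket0\mapsto\frac1{\sqrt n}\sum_{i\in[n]}\ket{i,\ell_i},\qquad
B_j:\ket i\ket0\mapsto\ket i\ket{\vec X_j(i)}.
\]
If $\Pi_j$ projects onto label $j$, then
\[
\Pi_jQ\ket0=\sqrt{p_j}\,\ket{\psi_j},\qquad\text{where}\quad
\ket{\psi_j}=\frac1{\sqrt{|C_j^0|}}\sum_{i\in C_j^0}\ket{i,j}.
\]
The following is \cite[Algorithm~3]{CRS25}. As in that paper, its parameters are set in the proof.

\begin{alg}[One quantum iteration]\label{alg:quantum}
For each $j\in[k]$:
\begin{enumerate}
\item Apply Imported Theorem~\ref{thm:amp} to $Q$ and $\Pi_j$, with $\alpha=1/(2\sqrt{k_C})$, to obtain $\widetilde U_j$ with $\|\widetilde U_j\ket0-\ket{\psi_j}\|\le\Delta_j$.
\item Run the estimator of Imported Theorem~\ref{thm:mean} on $\widetilde U_j$ and $B_j$, with parameters $\gamma$ and $M_j$, to obtain $\widehat{\boldsymbol\mu}_j$.
\item Return $\widehat{\vec c}_j=\vec c_j^0+\widehat{\boldsymbol\mu}_j$.
\end{enumerate}
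\end{alg}

\begin{theorem}[{\cite[Theorem~3.5]{CRS25}}]\label{thm:quantum}
With suitable parameters, Algorithm~\ref{alg:quantum} makes
\[
\tilde O\Bigg(k^{3/2}k_C\sqrt d\,\bigg(\frac{\sqrt\phi}{\varepsilon}+\sqrt{\frac{dk}{k_C}}\bigg)\Bigg)
\]
QRAM queries and achieves $\max_j\|\vec c_j-\widehat{\vec c}_j\|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Proof of the quantum bound}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Set $\gamma=\delta/(2k)$ and $M_j=2(d+\sqrt d\,\sigma_j/\varepsilon)\log(d/\gamma)$, which exceeds $\max\{d,\log(d/\gamma)\}$. Let $T_j=\tilde O(M_j)$ be the number of calls in the estimator's circuit, and set $\Delta_j=\gamma/(2T_j)$.

\medskip\noindent\textbf{An exact sampler near $\widetilde U_j$:}
Put $\ket u=\widetilde U_j\ket0$ and write $\ket{\psi_j}=x\ket u+y\ket w$, with $\ket w$ a unit vector orthogonal to $\ket u$. Let $R$ be the unitary that acts as
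\[
\begin{pmatrix}x&-\bar y\\ y&\bar x\end{pmatrix}
\]
in the basis $\ket u,\ket w$ and fixes the orthogonal complement. On this plane, the two columns of $R-I$ are orthogonal and both have length $\|\ket{\psi_j}-\ket u\|\le\Delta_j$. So $U_j=R\widetilde U_j$ satisfies
\[
U_j\ket0=\ket{\psi_j},\qquad\|U_j-\widetilde U_j\|\le\Delta_j.
\]
We use $U_j$ only in the analysis.

\medskip\noindent\textbf{Bound for the failure probability:}
In the state $\ket{\psi_j}$ the index $i$ is uniform on $C_j^0$, so $\vec X_j(i)$ has mean $\vec c_j-\vec c_j^0$ and variance $\sigma_j^2$. If the estimator called $U_j$, Imported Theorem~\ref{thm:mean} would therefore give $\|\vec c_j-\widehat{\vec c}_j\|\le\varepsilon$ except with probability at most $\gamma$. Now replace the calls to $U_j$ by calls to $\widetilde U_j$, one at a time. All gates are unitary, so each replacement moves the final state by at most $\Delta_j$. In total the state moves by at most $T_j\Delta_j$, and the probability of any event changes by at most $2T_j\Delta_j=\gamma$. Thus center $j$ fails with probability at most $2\gamma=\delta/k$, and some center fails with probability at most $\delta$.

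\medskip\noindent\textbf{Bound for the number of queries:}
A call to $\widetilde U_j$ or $B_j$ costs $O(k\sqrt{k_C}\log(1/\Delta_j))=\tilde O(k\sqrt{k_C})$ queries. By Cauchy--Schwarz and \eqref{eq:var}, $\sum_j\sigma_j\le\sqrt{kk_C\phi}$. The total is therefore
\[
\tilde O\Big(k\sqrt{k_C}\sum_{j\in[k]}M_j\Big)
=\tilde O\Bigg(k\sqrt{k_C}\,\bigg(kd+\frac{\sqrt{dkk_C\phi}}{\varepsilon}\bigg)\Bigg),
\]
which is the stated bound.
\end{proof}

\begin{remark}
The parameters in \cite{CRS25} are tuned using $k_C$ and the numbers $\phi_j=p_j\sigma_j^2$, among others. We need no further information, since the proof is unchanged if $\sigma_j$ is replaced in $M_j$ by its upper bound $\sqrt{k_C\phi_j}$. The amplification accuracy in \cite{CRS25} also depends on $n$ and on the cost of the initial centers, which adds logarithms of these quantities to the query count. Those factors do not arise here.
\end{remark}

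\section{Outlook}

Both guarantees reduce to estimating the mean of each cluster from exactly uniform samples, together with the inequality $\sum_j\sigma_j^2\le k_C\phi$. For the mini-batch algorithm, conditioning on the labels supplies such samples, and symmetry accounts for how many there are. For the quantum algorithm, a nearby unitary supplies them. The second reduction treats the mean estimator as a black box, so any improved estimator in the same oracle model can be substituted without a new error analysis. Like the results of \cite{CRS25}, our proofs concern a single iteration and do not address how errors accumulate over several.

\end{document}
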